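# The Pattern Retrieval Capacity of Subspace Associative Memories under Errors of Every Magnitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace associative memory stores the $Q$-ary patterns that satisfy a system of real linear constraints, and removes noise by examining the constraint violations. Such memories are known to hold exponentially many patterns. We ask what the best exponent is when a small fraction $p$ of the neurons is corrupted, and how it depends on the size of the errors.

For errors uniform on $\{\pm1,\dots,\pm A\}$, we show that the least redundancy per neuron is
$$(1+o(1))\;p\log\frac Ap\cdot\min\Big\{1,\frac{\log(Q/\sqrt p)}{\log A}\Big\}$$
as $p\to0$, uniformly in $Q$ and $A$. Very large errors are therefore cheaper to correct than moderate ones. For fixed $Q$, a memory that handles all magnitudes needs asymptotically $3/2$ times the redundancy of an optimal code, and a sparse network with linear-time recall attains this value.

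We also determine the cost of bounded integer weights, and prove that subspaces of small relative distance cannot beat the Gilbert–Varshamov bound to first order.

## I. Introduction

An associative memory must return a stored pattern when it is shown a corrupted copy. The network of Hopfield [2] does this for $O(n)$ random patterns of length $n$, whereas an error-correcting code protects exponentially many words.

Salavati, Kumar and Shokrollahi [1] set out to close this gap by storing integer patterns that lie in the null space of a real matrix $W$. Their recall algorithms estimate the noise $z$ from $Wz$. They exhibit subspaces with exponentially many patterns, and their guarantees for expander graphs hold however large the errors are.

Once memories and codes both have exponential size, it is natural to compare the exponents. For the $Q$-ary symmetric channel with small error rate $p$, the best codes have about $Q^ne^{-np\log(Q/p)}$ words. Can a subspace memory do as well? Counting dimensions does not settle this. An independent parity check over $\mathbb F_Q$ divides the number of words by exactly $Q$. A real constraint can reveal arbitrarily much about the noise, and it can also exclude almost every pattern.

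In this paper, we answer the question to first order in the low-noise limit. The answer changes at the amplitude $A=Q/\sqrt p$, where the noise and a uniformly random pattern have comparable variance. Below this amplitude, the redundancy equals the entropy of the noise. Above it, the redundancy decreases. A memory that handles every magnitude pays the peak value, $\log Q+\frac32\log(1/p)$ per error.

Section II defines the problem and reviews earlier work. Section III gives the recall algorithm, and Section IV analyzes it for three kinds of noise. Section V proves the matching bounds on the capacity and states the main theorems. Section VI lists what remains open, and the Appendix proves a known inequality that we use.

## II. Problem Formulation and the Neural Model

### A. The Model

There are $n$ pattern neurons with states in $\mathcal Q=\{0,\dots,Q-1\}$, where $Q\ge2$. The constraint neurons have weights $W\in\mathbb R^{m\times n}$ and biases $b\in\mathbb R^m$, with $m$ unrestricted. The memory stores the nonempty set
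$$\mathcal X=\{x\in\mathcal Q^n: Wx=b\}.$$
Its pattern retrieval capacity is $C=|\mathcal X|$, and its *redundancy* is $\Delta=\log(Q^n/C)$. All logarithms are natural.

On input $x+z$ with $x\in\mathcal X$, the constraint neurons observe $Wz$. A recall rule is any function that estimates $z$ from $Wz$.

*Remark.* As in the analysis of [1], the noise is independent of the pattern and we do not clip the states. A decoder that also inspects the states could treat out-of-range values as erasures. Our lower bounds do not cover such decoders.

### B. The Problem

Let $Z_{p,A}$ have independent entries, each equal to $0$ with probability $1-p$ and otherwise uniform on $\{\pm1,\dots,\pm A\}$. A sequence of memories *corrects* this noise if some recall rules recover it with probability tending to one as $n\to\infty$. We consider the infimum of $\limsup\Delta/n$ over three classes of sequences:

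- $R(p,Q,A)$ is the infimum over sequences that correct $Z_{p,A}$.
- $R_*(p,Q)$ is the infimum over sequences that correct $Z_{p,A}$ for every $A$.
- $R_\kappa(p,Q)$ is the infimum over sequences that correct $Z_{p,1}$ using integer weights and rows of Euclidean norm at most $p^{-\kappa}$. Here $\kappa>1/2$ is fixed.

Throughout, we write
$$\ell=\log\frac1p,\qquad a=\log A,\qquad \beta=\log\frac Q{\sqrt p},\qquad \varepsilon=\frac{\log\ell}{\ell}.$$
Note that $\beta\ge\ell/2$. We assume that $p$ is below a small absolute constant. Implied constants are absolute, except that in statements about $R_\kappa$ they and the bound on $p$ may depend on $\kappa$. The *weight* of a noise vector is its number of nonzero entries.

*Remark.* Requiring $b=0$, as in [1], changes neither $R$ nor $R_*$. Add $\lceil\sqrt n\rceil$ pattern neurons that are constrained to be equal, and replace the constraints by $Wx-bx_0=0$, where $x_0$ is one of the new neurons. The old patterns survive with $x_0=1$. The error on $x_0$ is found by a majority vote among the equality constraints.

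### C. Related Works

Karbasi, Salavati and Shokrollahi [3] extended the subspace model with overlapping clusters and corrected a linear number of random errors. Mazumdar and Rawat [4] gave learnable subspace memories that correct $n/\mathrm{polylog}\,n$ adversarial errors, and estimated the number of binary patterns in their ensemble. Chaudhuri and Fiete [5] obtained exponential capacity in Hopfield networks with hidden neurons. These works analyze particular constructions. We know of no earlier determination of the best exponent for subspace memories.

Upper bounds on $C$ belong to Littlewood–Offord theory. Sárközy and Szemerédi [6] showed that one constraint with distinct weights has $O(2^nn^{-3/2})$ binary solutions. Our constant $3/2$ is the analogue of their exponent for linearly many errors. The results of Halász [7] and Nguyen and Vu [8] concern fixed dimension or polynomially small probabilities, while $C/Q^n$ is exponentially small here.

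In our range, the closest result is that of Ferber, Jain and Zhao [9, Theorem 1.11]. If $Q=2$ and any $\delta n$ columns are independent, it gives $\Delta/n\ge(\frac12-o(1))\delta\log(1/\delta)$ as $\delta\to0$. The Hamming bound gives the same value. Theorem 12 doubles it.

Several of our tools are borrowed. The Fourier comparison with a lazy random walk goes back to Kahn, Komlós and Szemerédi [10], and Lemma 6 is due to Regev and Stephens-Davidowitz [11]. Our second recall stage is the decoder of Sipser and Spielman [12], in the real form of Xu and Hassibi [13]. It is also known that large random errors can be recovered with about one equation each [14], [15]. The issue here is how many patterns those equations exclude.

### D. Solution Overview

Our constructions use two kinds of constraint. A constraint with $0/1$ weights on about $1/p$ neurons costs about $\beta$, and can report one error value of any size. A constraint with large random weights acts as a hash, and locates errors at a cost of about $\ell$ each.

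For the converse, we consider a random vector with $J$ sparse binary digits, and let $e^{-F_J}$ be the probability that $W$ annihilates it. We show that $F_J$ is concave in $J$. It is at most $\Delta$ until $2^J$ is near $Q/\sqrt p$, and it essentially bounds the entropy of $Wz$ for errors of size $2^J$. These three facts give all the lower bounds.

## III. Recall Phase

Define the *cost* of an integer matrix as the sum of $\log(2Q\|w\|_2)$ over its nonzero rows $w$. We will use the standard bound
$$H(\xi)\le\tfrac12\log\big(2\pi e(\operatorname{Var}\xi+\tfrac1{12})\big)\tag{1}$$
for an integer random variable $\xi$. It follows by adding a uniform variable on $[0,1]$ and comparing with a Gaussian.

**Lemma 1.** For every integer matrix $W$ there is a bias $b$ with $\Delta\le\operatorname{cost}(W)$.

*Proof.* Let $U$ be uniform on $\mathcal Q^n$, and let $b$ be a most likely value of $WU$. Then $\Delta\le H(WU)\le\sum_wH(w\cdot U)$. Now apply (1) with $\operatorname{Var}(w\cdot U)=\|w\|_2^2(Q^2-1)/12$. ∎

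The network has two sets of constraints. First, the pattern neurons are divided into clusters of size $D$, with fewer than $D$ left over. Each cluster carries a copy of an integer matrix $M$, together with a *local rule* that estimates its noise $z$ from $Mz$.

Second, all pattern neurons are joined to an expander. Fix $0<\sigma<1/10$ and put $s_0=\lceil\sigma n\rceil$. For large $n$ there is a $0/1$ matrix $E$ with $d=O(\log\frac1\sigma)$ ones in each column and $O(\sigma n\log\frac1\sigma)$ rows, in which any $s$ columns, $1\le s\le2s_0$, meet more than $3ds/4$ rows [16, Section 13.2]. We split its rows so that each has at most $\lceil1/\sigma\rceil$ ones. This adds at most $\sigma dn$ rows and preserves the expansion.

> **Algorithm 1: Two-Stage Recall**
>
> 1. In each cluster, apply the local rule and subtract the estimated noise.
> 2. While more than $d/2$ of the neighbors in $E$ of some pattern neuron observe the same value $y\ne0$, subtract $y$ from that neuron.

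**Lemma 2.** Suppose that the noise entries are i.i.d., and that the local rule leaves at most $\sigma D/2$ wrong entries in a cluster on average. Then Algorithm 1 fails with probability exponentially small in $n$, at a rate depending only on $\sigma$ and $D$. For suitable biases,
$$\limsup\frac\Delta n\le\frac{\operatorname{cost}(M)}D+O\Big(\sigma\log\frac1\sigma\log\frac Q\sigma\Big).$$

*Proof.* The redundancy bound is Lemma 1. By Hoeffding's inequality, at most $s_0$ errors survive the first stage, except with exponentially small probability. They violate at most $ds_0$ rows of $E$.

If the current error has weight $s$ with $1\le s\le2s_0$, then more than $ds/2$ rows meet its support exactly once. These rows are violated, and more than $d/2$ of them belong to a single erroneous neuron. Hence an update is available.

Every update lowers the number of violated rows and changes the error weight by at most one. The weight cannot reach $2s_0$, since more than $ds_0$ rows would then be violated. So the error vanishes after at most $ds_0$ updates. ∎

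Unless stated otherwise, we take
$$k=\lceil\ell^{11}\rceil,\qquad u=\lceil k/\ell^2\rceil,\qquad t=k+u,\qquad D=\lceil k/p\rceil.$$
Up to factors $1+O(\varepsilon)$, the quantities $t/D$, $\log D$ and $\log(2Q\sqrt D)$ then equal $p$, $\ell$ and $\beta$. By Chebyshev's inequality, the number $s$ of errors in a cluster satisfies $|s-k|\le u$ except with probability $O(\ell^{-7})$.

Call a local rule *reliable* if its output always has weight at most $t$ and is wrong with probability $O(\ell^{-4})$. By Cauchy–Schwarz, such a rule leaves on average at most
$$\big(\mathbb E(s+t)^2\cdot O(\ell^{-4})\big)^{1/2}=O(k/\ell^2)$$
errors. Lemma 2 then applies with $\sigma=\Theta(p/\ell^2)$, and gives
$$\limsup\Delta/n\le\operatorname{cost}(M)/D+O(p\beta/\ell).\tag{2}$$

## IV. Performance Analysis

Each local rule below searches for a unique candidate that explains the observation, and outputs zero if the search fails.

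We use Odlyzko's observation [17] that, over any field, a subspace of dimension $i$ contains at most $2^i$ vectors with $0/1$ entries. Exposing the columns of a uniformly random $0/1$ matrix with $r$ rows one at a time gives
$$\Pr[\text{a given set of }s\text{ columns is dependent}]\le2^{s-r}.\tag{3}$$

### A. Small errors

**Lemma 3.** We have $R(p,Q,A)\le p(\ell+a+O(1))$ and
$$R_\kappa(p,Q)\le(1+O(\varepsilon))\,p\,\frac{\log Q+\kappa\ell}{\kappa-1/2}.$$

*Proof.* Let $M$ have $r$ rows with independent uniform entries in $\{1,\dots,B\}$. It annihilates a given nonzero vector with probability at most $B^{-r}$. So for some $M$, a search in a candidate set $\mathcal T$ fails with probability at most $\Pr[z\notin\mathcal T]+|\mathcal T|B^{-r}$.

For the first claim, let $H_1=p(\ell+a+O(1))$ be the entropy of one noise entry. Fix a small $\eta>0$ and use a sufficiently large cluster size $D'$. There is a set $\mathcal T$ of probability at least $1-\eta$ with $|\mathcal T|\le e^{D'(H_1+\eta)}$. Take $r=1$ and $B=\lceil|\mathcal T|/\eta\rceil$, so that $\operatorname{cost}(M)\le D'(H_1+2\eta)$. Apply Lemma 2 with $\sigma=4\eta$, and let $\eta\to0$.

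For the second claim, let $\mathcal T$ be the vectors in $\{0,\pm1\}^D$ of weight at most $t$, so that $|\mathcal T|\le(2D+1)^t$. Take
$$B=\Big\lfloor\frac{p^{-\kappa}}{\sqrt D}\Big\rfloor,\qquad r=\Big\lceil\frac{(t+1)\log(2D+1)}{\log B}\Big\rceil=\frac{(1+O(\varepsilon))\,t}{\kappa-1/2}.$$
The rule is reliable, and each row of $M$ has norm at most $p^{-\kappa}$. The rows of $E$ have norm $O(\ell/\sqrt p)$, which is also at most $p^{-\kappa}$. Now apply (2). ∎

### B. Large errors

When the errors are large, $0/1$ weights suffice. The rule finds the error positions modulo a prime and then solves for the values over the reals.

**Lemma 4.** If $a>\beta$, then $R(p,Q,A)\le(1+O(\varepsilon))\,p\beta(1+\ell/a)$.

*Proof.* Put $A'=\min(A,e^{\ell^2})$ and choose a prime $P\in[A'/2,A']$. Then $e^{\ell/2}\le P\le e^{\ell^2}$. Let $\|\cdot\|$ denote the distance to the nearest integer. Call the noise $z$ of a cluster, with support $S$, *typical* if the following hold:

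1. $\big||S|-k\big|\le u$.
2. No $z_i$ with $i\in S$ is divisible by $P$.
3. For each $\xi\in\{1,\dots,P-1\}$, fewer than $u/2$ indices $i\in S$ satisfy $\|\xi z_i/P\|<\ell^{-3}$.

A nonzero error lies in a given residue class with probability at most $3/(2P)$. It therefore satisfies the inequality in condition 3, for a given $\xi$, with probability at most $5\ell^{-3}$. Given condition 1, the other two fail with probability at most
$$\frac{3t}{2P}+P\binom t{\lceil u/2\rceil}(5\ell^{-3})^{\lceil u/2\rceil}\le\frac{3t}{2P}+P2^{-u}.$$
Hence $z$ is typical except with probability $O(\ell^{-7})$.

Let $M$ be a uniformly random $0/1$ matrix with
$$r=\Big\lceil\frac{(t+1)\log(DP)}{\log(P/2)}\Big\rceil+\lceil10u\log D\rceil\le(1+O(\varepsilon))\,t\,(1+\ell/a)$$
rows. Fix a typical $z$. Consider the vectors $z'\in\mathbb F_P^D$ with $z'\not\equiv z$ whose support $S'$ has size at most $t$.

*Case 1: $|S\setminus S'|\ge u$.* For a random row $w$, Fourier inversion and the bound $|\cos\pi x|\le e^{-\|x\|^2}$ give
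$$\Pr[w\cdot(z-z')\equiv0]\le\frac1P\sum_{\xi=0}^{P-1}\prod_{i\in S\setminus S'}\Big|\cos\frac{\pi\xi z_i}P\Big|\le\frac1P+e^{-u\ell^{-6}/2}\le\frac2P.$$
There are at most $(DP)^t$ vectors $z'$. So some vector in this case has $Mz'\equiv Mz$ with probability at most $(DP)^t(2/P)^r\le1/D$.

*Case 2: $|S\setminus S'|<u$.* Here $|S'\setminus S|\le3u$. By (3), every set formed from $S$ and $3u$ further columns is independent modulo $P$, except with probability at most $D^{3u}2^{t+3u-r}\le1/D$. When this holds, no vector in this case has $Mz'\equiv Mz$.

Outside these two events, a search modulo $P$ finds $S$. The columns in $S$ are independent modulo $P$, hence over $\mathbb R$, so $Mz$ then determines $z$. By averaging, the rule is reliable for some $M$. Each row costs at most $(1+O(\varepsilon))\beta$, and (2) completes the proof. ∎

### C. Errors of unknown magnitude

We now allow the distribution of the error values to be chosen after the network. A single hash must then work for a continuum of value vectors.

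**Lemma 5.** There is a sequence of memories with
$$\limsup\Delta/n\le(1+O(\varepsilon))\,p(\beta+\ell)$$
and the following property. Corrupt each neuron independently with probability $p$, by independent values from any distribution on $\mathbb R\setminus\{0\}$. Then Algorithm 1 fails with exponentially small probability, uniformly in that distribution. All degrees and weights are bounded in terms of $p$, and recall takes $O_p(n)$ arithmetic operations.

*Proof.* Let $M_0$ be a $(t+u)\times D$ matrix with $0/1$ entries. Call a set of at most $t$ positions *free* if the corresponding columns are independent. By (3) and averaging, we may fix $M_0$ so that the support of the noise is free except with probability $O(\ell^{-7})$.

Form $M$ by appending a row $h$ that is uniform on $\{1,\dots,B\}^D$, where $B=D^{t+3}$. The local rule searches among the vectors with free support, solving one linear system for each free set. We have
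$$\operatorname{cost}(M)\le(t+u+1)\log(2Q\sqrt D)+(t+3)\log D=(1+O(\varepsilon))\,t(\beta+\ell).$$
By (2), it remains to find one $h$ for which the rule is reliable for every distribution.

Fix $1\le s\le t$. For $v\in\mathbb R^s$ and an injection $\psi:[s]\to[D]$, let $v^\psi$ be the vector that has $v_i$ at position $\psi(i)$ and zeros elsewhere. A free set $S'$ is a *witness* for $(v,\psi)$ if some $z'\ne v^\psi$ supported in $S'$ has $Mz'=Mv^\psi$.

Put $\eta=\ell^{-4}$. Call $h$ *bad* if, for some $v$, more than a fraction $\eta$ of the injections have a witness. Given that it has weight $s$, the noise is distributed as $v^\psi$ with $\psi$ uniform and independent of $v$. Zero noise is always decoded correctly. It therefore suffices to find an $h$ that is bad for no $s$.

Put $K=t^2$. Call a sequence $(\psi_i,S_i')_{i\le K}$ of injections and free sets *separated* if the image of each $\psi_i$ avoids all images and sets of smaller index. Call it *realized* if there is a single $v$ such that $S_i'$ is a witness for $(v,\psi_i)$ for all $i$.

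*A fixed separated sequence is rarely realized.* Let $V_0$ be the space of those $v$ for which, for every $i$, the vector $M_0v^{\psi_i}$ lies in the span of the columns of $M_0$ in $S_i'$. For $v\in V_0$, there is a unique $z_i'(v)$ supported in $S_i'$ such that
$$x_i(v)=v^{\psi_i}-z_i'(v)\in\ker M_0.$$
The maps $x_i$ are linear and do not depend on $h$. Since $S_i'$ is free, a nonzero $x_i(v)$ has a nonzero entry in the image of $\psi_i$.

Define $V_i=\{v\in V_{i-1}:h\cdot x_i(v)=0\}$. Call step $i$ *idle* if $x_i$ is not identically zero on $V_{i-1}$ and yet $V_i=V_{i-1}$. The earlier steps depend only on entries of $h$ outside the image of $\psi_i$. Given those steps, step $i$ is therefore idle with probability at most $1/B$.

If the sequence is realized, then some $v\in V_K$ has $x_i(v)\neq0$ for all $i$. Every step is then idle or lowers the dimension, so at least $K-t$ steps are idle. This has probability at most $2^KB^{-(K-t)}$.

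*A bad $h$ realizes many sequences.* Take a vector $v$ that makes $h$ bad, and fix one witness for each injection that has one. Draw $\psi_1,\dots,\psi_K$ independently and uniformly. Each meets the earlier images and witnesses with probability at most $2Kt^2/D\le\eta/2$. So with probability at least $(\eta/2)^K$, the injections extend to a separated and realized sequence.

There are at most $D^t$ free sets. Comparing the two estimates gives
$$\Pr[h\text{ is bad}]\le(2/\eta)^K\,D^{tK}\,2^KB^{-(K-t)}\le\Big(\frac4{\eta D}\Big)^K,$$
because $(t+3)(K-t)\ge(t+1)K$. The sum of this bound over $s\le t$ is less than one. ∎

## V. Pattern Retrieval Capacity

We now show that these constructions are optimal to first order. In this section, $W$ is an arbitrary real matrix.

### A. A random vector with sparse digits

Put $\lambda=p\ell^3$, which we may assume is at most $1/100$. Let $\gamma$ be the distribution on $\mathbb Z$ with $\gamma(y)$ proportional to $\lambda^{y^2}$. Let $Y_0,Y_1,\dots\in\mathbb Z^n$ have independent entries drawn from $\gamma$. For $x\in\mathbb Z^n$, define
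$$X_J=\sum_{j=0}^{J-1}2^jY_j,\qquad G_J(x)=\Pr[WX_J=Wx],\qquad F_J=-\log G_J(0).$$
Thus $F_0=0$. For $J\ge1$, we also put $q_J(x)=\log\big(G_J(0)/G_J(x)\big)$.

Let $T\subseteq(\mathbb R/\mathbb Z)^n$ be the annihilator of $\mathbb Z^n\cap\ker W$, with its Haar probability measure. For $x\in\mathbb Z^n$, the integral $\int_Te^{2\pi i\theta\cdot x}d\theta$ is one if $Wx=0$ and zero otherwise. Therefore
$$G_J(x)=\int_T\Phi_J(\theta)\cos(2\pi\theta\cdot x)\,d\theta,\qquad\Phi_J(\theta)=\prod_{i=1}^n\prod_{j<J}\hat\gamma(2^j\theta_i).\tag{4}$$

Write $c(\theta)=1-\cos2\pi\theta$, so that $1-\hat\gamma(\theta)=\sum_y\gamma(y)c(y\theta)$. We have $2\gamma(1)\ge\lambda$, $\operatorname{Var}\gamma\le3\lambda$ and $c(y\theta)\le y^2c(\theta)$. Hence $\lambda c\le1-\hat\gamma\le3\lambda c$, which gives
$$e^{-4\lambda c(\theta)}\le\hat\gamma(\theta)\le e^{-\lambda c(\theta)}.\tag{5}$$
In particular $\Phi_J>0$, so $q_J$ is even and nonnegative.

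**Lemma 6** ([11]). Let $L$ be a lattice of any rank, and write $g(L+x)=\sum_{v\in L}\lambda^{\|v+x\|_2^2}$. For all $x$ and $y$,
$$g(L+x)^2g(L+y)^2\le g(L)^2\,g(L+x+y)\,g(L+x-y).$$

The proof is recalled in the Appendix. We apply the lemma to
$$L=\Big\{(y_0,\dots,y_{J-1})\in\mathbb Z^{nJ}:W\sum_j2^jy_j=0\Big\}.$$
If $\sum_j2^jy_j=x$, then $G_J(x)/G_J(0)=g(L+y)/g(L)$. Consequently,
$$q_J(x+x')+q_J(x-x')\le2q_J(x)+2q_J(x').\tag{6}$$
Pairing $v$ with $-v$ also shows that $g(L+y)\ge\lambda^{\|y\|_2^2}g(L)$. For the unit vectors $e_i$ and for $j<J$, this gives
$$q_J(2^je_i)\le\log(1/\lambda)\le\ell-1.\tag{7}$$

The next lemma is where real constraints differ from modular ones: it uses the fact that $W(2x)=0$ implies $Wx=0$.

**Lemma 7.** The sequence $(F_J)_{J\ge0}$ is concave.

*Proof.* Fix $J\ge0$. Write $X_{J+2}=Y+2X'+Y'$, where $Y=Y_0$, $Y'=2^{J+1}Y_{J+1}$, and $X'$ is distributed as $X_J$. These three vectors are independent and symmetric. Put $f(x)=\Pr[2WX'=Wx]/G_J(0)$. We claim that
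$$f(x+y)+f(x-y)\ge2f(x)f(y).$$
This is clear if $J=0$ or $f(x)f(y)=0$. Otherwise $Wx=2Wx'$ and $Wy=2Wy'$ for integer vectors $x',y'$. The claim then follows from (6), applied to $x'$ and $y'$, and the AM–GM inequality.

By symmetry, the claim gives $\mathbb Ef(Y+Y')\ge\mathbb Ef(Y)\,\mathbb Ef(Y')$. The left side is $G_{J+2}(0)/G_J(0)$. The vectors $Y+2X'$ and $2X'+Y'$ are distributed as $X_{J+1}$ and $2X_{J+1}$, so both factors on the right equal $G_{J+1}(0)/G_J(0)$. Hence $F_{J+2}+F_J\le2F_{J+1}$. ∎

Let $J_0$ be the largest integer with $320\lambda4^{J_0}\le Q^2$. Then $J_0\log2=\beta-O(\log\ell)$.

**Lemma 8.** If $J\le J_0$, then $F_J\le\Delta$.

*Proof.* Let $\phi(\theta)=|\sin\pi Q\theta|/(Q|\sin\pi\theta|)$ be the modulus of the Fourier transform of the uniform distribution on $\mathcal Q$. A vector of $\mathcal Q^n$ is stored exactly when its difference from one fixed pattern lies in $\ker W$. Hence
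$$C/Q^n\le\int_T\prod_i\phi(\theta_i)\,d\theta.$$
By (4), it suffices to prove that $\phi(\theta)\le\prod_{j<J}\hat\gamma(2^j\theta)$ for $0<\theta\le1/2$.

Put $\zeta=\sin^2\pi\theta$. We first show that
$$\phi(\theta)^2\le(1+Q^2\zeta/10)^{-1}.\tag{8}$$
If $\theta\ge1/Q$, this follows from $Q^2\zeta\ge4$ and $\phi(\theta)^2\le1/(Q^2\zeta)$. If $\theta<1/Q$, Parseval's identity gives $\phi(\theta)^2+\phi(\theta-1/Q)^2\le1$, and the second term is at least $\phi(\theta)^2Q^2\zeta/\pi^2$.

Next, we have
$$c(2^j\theta)\le2\min(1,4^j\zeta)\le4\log\frac{1+4^{j+1}\zeta}{1+4^j\zeta}.$$
Sum over $j<J$. By (5) and Bernoulli's inequality,
$$\prod_{j<J}\hat\gamma(2^j\theta)^{-2}\le(1+4^J\zeta)^{32\lambda}\le1+32\lambda4^J\zeta\le1+Q^2\zeta/10.$$
Together with (8), this proves the lemma. ∎

**Lemma 9.** If $p'\le p\ell$ and $A<2^J\le2A$, then $H(WZ_{p',A})\le(1+3/\ell)F_J$.

*Proof.* Write $q=q_J$ and $Z=Z_{p',A}$. The relative entropy of $WZ$ with respect to $WX_J$ is nonnegative, so
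$$H(WZ)\le-\mathbb E\log G_J(Z)=F_J+\mathbb Eq(Z).\tag{9}$$
By (6), independent symmetric random vectors $V,V'$ satisfy
$$\mathbb Eq(V+V')\le\mathbb Eq(V)+\mathbb Eq(V').\tag{10}$$

Let $\xi=\sum_{j<J}\pm2^j$ with independent uniform signs, and let $\xi'=\xi\pm1$ with one more such sign. Every integer of modulus at most $A$ is taken by $\xi$ or by $\xi'$ with probability $2^{-J}\ge1/(2A)$. Use $q\ge0$, and apply (10) first to the coordinates and then to the digits. This gives
$$\mathbb Eq(Z)\le p'\sum_i\big(\mathbb Eq(\xi e_i)+\mathbb Eq(\xi'e_i)\big)\le3p'\sum_i\sum_{j<J}q(2^je_i).\tag{11}$$

Let $\nu$ be the probability measure on $T$ with density $e^{F_J}\Phi_J$. By (4), we have $1-e^{-q(2^je_i)}=\mathbb E_\nu\,c(2^j\theta_i)$. Since $x\le(1+x)(1-e^{-x})$ for $x\ge0$, inequality (7) gives $q(2^je_i)\le\ell\,\mathbb E_\nu\,c(2^j\theta_i)$. By (5) and Jensen's inequality,
$$\sum_i\sum_{j<J}q(2^je_i)\le\frac\ell\lambda\,\mathbb E_\nu\log\frac1{\Phi_J}\le\frac\ell\lambda\log\mathbb E_\nu\frac1{\Phi_J}=\frac\ell\lambda F_J.$$
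Substitute this in (11) and (9), and note that $3p'\ell/\lambda\le3/\ell$. ∎

### B. A bound for every memory

By the rank of a set of columns we mean the dimension of their span over the rationals. For an integer matrix, this is the usual rank. Let $\rho(\tau)$ be the expected rank of a random set that contains each column of $W$ independently with probability $\tau$.

**Theorem 10.** Every memory, of any length, satisfies the following for all $A$ and all $p',\tau\le p\ell$:
$$\Delta\ge(1-O(\varepsilon))\min\{1,\beta/a\}\,H(WZ_{p,A}),\tag{12}$$
$$\Delta\ge(1-O(\varepsilon))\big(H(WZ_{p',1})+\beta\rho(\tau)\big).\tag{13}$$
The minimum is taken to be $1$ when $A=1$.

*Proof.* Choose $J$ with $A<2^J\le2A$. Since $F_0=0$, Lemmas 7 and 8 give $\Delta\ge\min\{1,J_0/J\}F_J$. Moreover,
$$\frac{J_0}J\ge\frac{\beta-O(\log\ell)}{a+\log2}\ge(1-O(\varepsilon))\min\{1,\beta/a\}.$$
Lemma 9 now gives (12).

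For (13), consider $Z_{\tau,A}$ with $A=2^{J-1}$ and any $J\geq1$. Condition on its support, and on its entries outside a maximal independent subset of that support. The remaining entries are uniform on $2^J$ values each, and $WZ_{\tau,A}$ determines them. So Lemma 9 gives
$$(1+3/\ell)F_J\ge\rho(\tau)J\log2\qquad\text{for all }J.$$
The increments of $F$ are nonincreasing, so each of them is at least $\rho(\tau)\log2/(1+3/\ell)$. Therefore
$$\Delta\ge F_{J_0}\ge F_1+\frac{(J_0-1)\rho(\tau)\log2}{1+3/\ell}.$$
Finally, bound $F_1$ from below by Lemma 9 with $A=1$. ∎

### C. The optimal redundancy

**Theorem 11.** Uniformly in $Q\ge2$ and $A\ge1$,
$$R(p,Q,A)=(1+O(\varepsilon))\;p\log\frac Ap\cdot\min\Big\{1,\frac{\log(Q/\sqrt p)}{\log A}\Big\},\tag{14}$$
$$R_*(p,Q)=(1+O(\varepsilon))\;p\Big(\log Q+\frac32\log\frac1p\Big),\tag{15}$$
$$R_\kappa(p,Q)=(1+O(\varepsilon))\;p\,\frac{\log Q+\kappa\log(1/p)}{\kappa-1/2}.\tag{16}$$

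*Proof.* The upper bounds are Lemmas 3, 4 and 5. If a sequence corrects $Z_{p,A}$, Fano's inequality gives
$$H(WZ_{p,A})\ge H(Z_{p,A})-o(n)\ge np(\ell+a)-o(n).\tag{17}$$
With (12), this proves (14). Taking $A=\lfloor Q/\sqrt p\rfloor$ proves (15).

For (16), put $\tau=p\ell$, $\omega=(\kappa-\frac12)\ell$ and $Z=Z_{p,1}$. Let $S$ be the random set that defines $\rho(\tau)$, and let $\bar S$ be the set of all columns in its span. The number of columns of $S$ that are not spanned by the rest of $S$ is at most the rank of $S$. Therefore
$$\tau\,\mathbb E\big(n-|\bar S|\big)\le\tau\sum_i\Pr\big[\text{column }i\text{ is not spanned by }S\setminus\{i\}\big]\le\rho(\tau).$$

Now fix $S$. The contribution of the columns in $\bar S$ to $WZ$ is determined by $\operatorname{rank}(S)$ of its entries. Each of these is an integer variable of variance at most $p^{1-2\kappa}$, so by (1) it has entropy at most $\omega+O(1)$. Each entry of $Z$ outside $\bar S$ has entropy at most $2\tau$. Averaging over $S$, we obtain
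$$H(WZ)\le\rho(\tau)\,(\omega+O(1)).$$
By (13) and (17), it follows that $\liminf\Delta/n\ge(1-O(\varepsilon))\,p\ell(1+\beta/\omega)$, which is (16). ∎

*Remark.* Fix $Q$ and let $p\to0$, so that an optimal code for the $Q$-ary symmetric channel has redundancy $(1+o(1))p\ell$. For $A=\lceil p^{-\alpha}\rceil$, equation (14) gives
$$\frac{R(p,Q,A)}{p\ell}\longrightarrow\min\Big\{1+\alpha,\ \frac{1+\alpha}{2\alpha}\Big\}.$$
This ratio rises from $1$ to $3/2$ at $\alpha=1/2$, and then falls toward $1/2$. By (16), bounded integer weights leave a gap even for the $\pm1$ noise simulated in [1]. The ratio in that case is $\kappa/(\kappa-\frac12)$.

### D. Minimum distance

The minimum distance argument in [1] shows that $W$ annihilates no nonzero integer vector of small weight. The same inequality limits every memory with this property.

**Theorem 12.** Suppose that, in a sequence of memories, no nonzero integer vector of weight at most $\delta n$ lies in $\ker W$. Then, uniformly in $Q$ as $\delta\to0$,
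$$\liminf\frac\Delta n\ge\Big(1-O\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)\Big)\,\delta\log\frac Q\delta.$$

*Proof.* Apply (13) with $p=\delta$, $\tau<\delta$ and $p'<\delta/2$. Any set of at most $\delta n$ columns is independent over the rationals, so $\rho(\tau)=(\tau-o(1))n$. The memories correct $Z_{p',1}$, so $H(WZ_{p',1})\ge(p'\ell-o(1))n$. Let $\tau\to\delta$ and $p'\to\delta/2$, and note that $\ell/2+\beta=\log(Q/\delta)$. ∎

*Remark.* To first order, $\delta\log(Q/\delta)$ is the Gilbert–Varshamov redundancy. To our knowledge, the corresponding lower bound for general binary codes is open. For general codes over large alphabets it is false. If $Q$ is a square prime power of order $\delta^{-4}$, algebraic-geometry codes [18] have redundancy $(4+o(1))\delta\log(1/\delta)$, whereas Theorem 12 requires $(5-o(1))\delta\log(1/\delta)$.

## VI. Conclusions and Future Works

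We have determined, to first order at low noise, how many patterns a subspace memory must give up in order to correct random errors. The cost is greatest when the errors have amplitude about $Q/\sqrt p$. Over a fixed alphabet, a guarantee for all magnitudes requires $3/2$ times the redundancy of a code, and sparse networks attain this.

Several questions remain. Our lower bounds hold for every recall rule based on $Wz$, but our constructions search exhaustively within clusters of constant size. We do not know whether the sign-feedback rules of [1] can reach the same redundancy, or whether such networks can be learned efficiently. The exact value of $R$ at fixed $p$ is open. For adversarial errors, we have no construction that matches Theorem 12.

## Appendix: The Gaussian Inequality

We recall the proof of Lemma 6 from [11]. Let $\mathbf h(x)$ be the vector indexed by the cosets $\mathcal C\in L/2L$, with entries $\sum_{v\in\mathcal C}\lambda^{\|v+x\|_2^2/2}$. The map $(v,v')\mapsto(v+v',v-v')$ is a bijection from $L^2$ onto the pairs in $L^2$ that are congruent modulo $2L$. By the parallelogram law,
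$$g(L+x)\,g(L+y)=\mathbf h(x+y)\cdot\mathbf h(x-y).$$
Setting $y=0$ gives $\|\mathbf h(x)\|_2^2=g(L)\,g(L+x)$. The lemma now follows from the Cauchy–Schwarz inequality. ∎

## References

[1] A. H. Salavati, K. R. Kumar and A. Shokrollahi, "A non-binary associative memory with exponential pattern retrieval capacity and iterative learning," arXiv:1302.1156, 2013.

[2] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Natl. Acad. Sci.*, vol. 79, 1982.

[3] A. Karbasi, A. H. Salavati and A. Shokrollahi, "Convolutional neural associative memories: massive capacity with noise tolerance," arXiv:1407.6513, 2014.

[4] A. Mazumdar and A. S. Rawat, "Associative memory using dictionary learning and expander decoding," arXiv:1611.09621, 2016.

[5] R. Chaudhuri and I. Fiete, "Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes," *Proc. NeurIPS*, 2019.

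[6] A. Sárközy and E. Szemerédi, "Über ein Problem von Erdős und Moser," *Acta Arith.*, vol. 11, 1965.

[7] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[8] H. Nguyen and V. Vu, "Optimal inverse Littlewood–Offord theorems," *Adv. Math.*, vol. 226, 2011.

[9] A. Ferber, V. Jain and Y. Zhao, "On the number of Hadamard matrices via anti-concentration," arXiv:1808.07222, 2018.

[10] J. Kahn, J. Komlós and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, vol. 8, 1995.

[11] O. Regev and N. Stephens-Davidowitz, "An inequality for Gaussians on lattices," *SIAM J. Discrete Math.*, vol. 31, 2017.

[12] M. Sipser and D. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[13] W. Xu and B. Hassibi, "Efficient compressive sensing with deterministic guarantees using expander graphs," *Proc. IEEE Inf. Theory Workshop*, 2007.

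[14] M. Luby and M. Mitzenmacher, "Verification-based decoding for packet-based low-density parity-check codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] Y. Wu and S. Verdú, "Rényi information dimension: fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[17] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.

[18] M. A. Tsfasman, S. G. Vlăduţ and T. Zink, "Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound," *Math. Nachr.*, vol. 109, 1982.
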